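\documentclass[10pt,aps,prl,amsmath,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Exact criterion for Airy edge statistics in classical $1d$ gases with convex repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ classical charges on a line that repel through a pair force $f_N$ which is a non-increasing convex function of the distance. They are held by a convex trap whose curvature varies by a bounded factor near the edge of the gas. Let $a_N$ be the mean distance between the two rightmost charges. For every $\beta>0$, we prove that the rightmost charges converge jointly, after centring and scaling, to the Airy$_\beta$ point process if and only if $a_Nf_N(a_Nr)\to\beta/r$ for all $r>0$. The maximum then has Tracy-Widom fluctuations, whatever the force does on smaller and larger scales. The same criterion with $\beta=0$ characterises a Poisson edge with a Gumbel maximum. In a fixed harmonic trap, every fixed force of this class that vanishes at infinity and behaves as $\beta/r$ at the origin gives the Tracy-Widom law, while the Riesz gas with exponent $-1<k<0$ gives the Gumbel law. A fixed force of this class with a $\beta/r$ core and a $1d$ Coulomb tail gives the Airy$_\beta$ edge exactly when the stiffness of the harmonic trap diverges.
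\end{abstract}

\maketitle

The Tracy-Widom (TW) law \cite{TW} describes the rightmost charge of Dyson's log-gas, whose Boltzmann weight is $\prod_{i<j}|x_i-x_j|^\beta\prod_i\ee^{-V(x_i)}$. For a harmonic $V$ and any $\beta>0$, Ram\'{\i}rez, Rider and Vir\'ag \cite{RRV} proved that the rightmost charges, suitably centred and scaled, converge jointly in law to a random sequence $\cA_1>\cA_2>\cdots$. This is the Airy$_\beta$ point process, and $\cA_1$ has the TW$_\beta$ distribution. The same limit is found for a wide class of traps \cite{BEY,KRV,BFG}.

Much less is known about the role of the interaction. Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{DKMSS} asked whether the TW law survives a change of the repulsion. They solved the $1d$ one-component plasma (1dOCP), where the force does not depend on the distance, and found another law; see also \cite{CGJ}. For Riesz potentials $\mathrm{sgn}(k)\,r^{-k}$, the typical fluctuations of $x_{\max}$ were studied numerically in \cite{Keth}. The positive results that we know of stay close to the log-gas or use a determinantal structure. Kriecherbauer and Venker \cite{KV}, building on \cite{GV}, obtained TW$_2$ when a fixed analytic Schwartz function is added to the logarithm and the trap is convex enough. Small smooth perturbations can also be treated by transport \cite{FG}. For the potential $-2\log\sinh r$, Forrester \cite{Forr} showed that the exact $q$-Airy edge kernel tends to the Airy kernel as the trap stiffens. Finally, Airy$_\beta$ is now known to be characterised by its loop equations \cite{BH,allbeta}. To use this for a given gas one must first derive these equations, usually from a local law around a known density with a square-root edge.

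In this Letter we determine exactly which interactions produce the Airy$_\beta$ edge, within a class that contains the log-gas, the 1dOCP, all Riesz gases with $k>-1$, screened potentials and hard cores. No information on the average density is needed. We order the charges as $x_{\max}=x_1>x_2>\cdots>x_N$, absorb the temperature in the energy, and take
\begin{equation}
\mathcal P(\{x_i\})=\frac1{Z_N}\exp\Big[-\sum_{i=1}^NV_N(x_i)-\sum_{i<j}g_N(x_i-x_j)\Big],\qquad Z_N<\infty. \label{model}
\end{equation}
The position of the edge and the size of the last gap are
\[
m_N=\langle x_1\rangle,\qquad a_N=\langle x_1-x_2\rangle .
\]
We make one assumption on the force and one on the trap.
\begin{itemize}
\item[(F)] There is a hard-core diameter $d_N\ge0$, possibly zero, such that $g_N=+\infty$ on $(-\infty,d_N]$ and $g_N$ is $C^2$ on $(d_N,\infty)$. There the force $f_N=-g_N'$ is non-negative, non-increasing and convex. We put $f_N=+\infty$ on $(0,d_N]$.
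\item[(T)] $V_N$ is $C^2$ and convex. There is a constant $K\ge1$ such that, for every $R$ and all large enough $N$, one has $V_N''(x)\le KV_N''(x')$ for all $x,x'\in[m_N-Ra_N,\,m_N+Ra_N]$.
\end{itemize}
Every harmonic trap satisfies (T), whatever the dependence of its stiffness on $N$. Some condition of this kind is needed, since a wall at the edge changes the limit even for the log-gas.

For $\beta=0$ we let $\cA_1>\cA_2>\cdots$ be the Poisson process of intensity $\ee^{-x}dx$, so that $\cA_1$ has the Gumbel law. For $\beta\ge0$ we say that \emph{the edge is of class $\beta$} if there are numbers $b_N$ and $c_N>0$ such that $\big((x_j-b_N)/c_N\big)_{j\le n}$ converges in law to $(\cA_j)_{j\le n}$ for every $n$. Our main result is the following.

\medskip\noindent{\bf Theorem.} {\it Assume {\rm (F)} and {\rm (T)}, and let $0\le\beta<\infty$. The edge is of class $\beta$ if and only if
\begin{equation}
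\lim_{N\to\infty}a_N\,f_N(a_Nr)=\frac\beta r\qquad\text{for every } r>0. \label{crit}
\end{equation}
In that case, jointly for any finite set of labels $j$,}
\begin{equation}
\frac{x_j-m_N}{a_N}\ \longrightarrow\ \frac{\cA_j-\langle\cA_1\rangle}{\langle\cA_1-\cA_2\rangle}\qquad\text{\it in law}. \label{limit}
\end{equation}

Thus the interaction must be logarithmic on the scale of the last gap, and no other scale matters. To check (\ref{crit}) it is often enough to know that $a_N$ tends to $0$ or to $\infty$. This gives statements in which $a_N$ does not appear.

\medskip\noindent{\bf Corollary.} {\it Let $f_N=f$ be independent of $N$ and satisfy {\rm (F)}. Let $0<\omega_N\le V_N''\le K\omega_N$ on the whole line, and let $0\le\beta<\infty$.
\begin{itemize}
\item[(a)] If $rf(r)\to\beta$ as $r\to0$, $f(\infty)=0$ and $\inf_N\omega_N>0$, the edge is of class $\beta$.
\item[(b)] If $rf(r)\to\beta$ as $r\to0$ and $f(\infty)>0$, the edge is of class $\beta$ if and only if $\omega_N\to\infty$.
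\item[(c)] If $rf(r)\to\beta$ as $r\to\infty$ and $N\omega_N\to0$, the edge is of class $\beta$, whatever the core of $f$.
\end{itemize}}

Part (a) covers a fixed harmonic trap at fixed temperature. It gives TW$_\beta$ for the screened Bessel potential $\beta\,\mathsf K_0(r)$. It does the same for $\frac\beta2\log(1+r^{-2})$, which for $\beta=2$ is the eigenvalue interaction of the commutator-squared two-matrix model \cite{KKN}. Both potentials are integrable, so these gases are short-ranged on the macroscopic scale. For the Riesz gas with $-1<k<0$ one has $rf(r)\propto r^{|k|}\to0$. Hence the limiting law sought in \cite{Keth} is, in this range, the Gumbel law (for Gumbel limits at high temperature see \cite{Lambert}). Part (b) applies to $-\beta\log\sinh r$, whose force at large distance is that of the 1dOCP, and to the related sinh-models \cite{BGK}. These gases have TW fluctuations as soon as $\omega_N\to\infty$, however slowly.

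The difficulty is that the bulk acts on the edge through a part of the force about which (\ref{crit}) says nothing. Its field could bend the potential seen by the last charges, or shift and stretch the edge by a random amount. We exclude the first effect by a force balance and the second by removing charges. The argument is given below, with three longer proofs placed in the Supplementary material.

\medskip
{\it Edge units.} We measure positions inwards from the edge,
\[
y_j=\frac{m_N-x_j}{a_N},\qquad r_j=y_{j+1}-y_j>0,\qquad\text{so that}\qquad\langle y_1\rangle=0,\quad\langle y_2\rangle=1 .
\]
Except in the proof of the Corollary, $v$, $g_N$ and $f_N$ now denote the trap, the pair potential and the force in these units, and $H$ is the total energy. The criterion reads $f_N(r)\to\beta/r$. The function $h_N=-f_N'$ is non-negative and non-increasing. For $U:\mathbb R\to(-\infty,+\infty]$, let $\nu_n[U]$ be the law with density proportional to
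\[
\exp\Big[-\sum_{i\le n}U(y_i)-\sum_{i<j\le n}g_N(y_j-y_i)\Big].
\]
Given the charges $j>n$, the first $n$ charges have the law $\nu_n[U_n]$, where $U_n(t)=v(t)+\sum_{j>n}g_N(y_j-t)$ is convex. We call $u_n=U_n'$ the field.

We use three standard tools. Convexity and monotonicity have long been applied to ordered $1d$ gases; see for instance \cite{BEY,CGJ,Boursier,BKM}.

(L) {\it Log-concavity} \cite{logconcave}. Since $H$ is convex, all marginals and linear images of (\ref{model}), and their weak limits, are log-concave. Weak convergence of log-concave laws implies convergence of all moments. If the limit has a density, the logarithms of the densities converge locally uniformly in the interior of its support. A real log-concave variable is either constant or has a density, and it is at least equal to its mean with probability at least $1/\ee$.

(M) {\it Monotonicity.} If $U(t)+\tilde U(t')\le U(t')+\tilde U(t)$ for all $t'<t$, that is if $\tilde U-U$ is non-decreasing, then $\nu_n[U]$ stochastically dominates $\nu_n[\tilde U]$. Indeed, by convexity of $g_N$ the densities obey $p(y\vee y')\tilde p(y\wedge y')\ge p(y)\tilde p(y')$, and by the Holley-Preston theorem \cite{Preston} this inequality implies domination.

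(S) {\it Shifts.} For every fixed vector $e$, a change of variables gives $\langle\ee^{H(y)-H(y+e)}\rangle\le1$.

\medskip
{\it Removing charges.} Freeze the first $k$ charges. The other $N-k$ then feel the trap plus a non-increasing potential. If we freeze the last $k$ charges instead, the other $N-k$ feel the trap plus a non-decreasing potential. By (M) the first system dominates the second, wherever the frozen charges are. Averaging over the second set of frozen charges gives, for every non-decreasing $\psi$,
\begin{equation}
\big\langle\psi(y_{j+k})\,\big|\,y_1,\dots,y_k\big\rangle\ \ge\ \langle\psi(y_j)\rangle . \label{remove}
\end{equation}
For $j=k=1$ and $\psi(t)=t$ this says $-y_1\le\langle r_1|y_1\rangle$. Since $\langle y_1\rangle=0$, we obtain
\begin{equation}
\langle|y_1|\rangle\le2 . \label{lif}
\end{equation}
So the fluctuations of $x_{\max}$ are at most of the order of the last gap.

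\medskip
{\it Half-line states.} Let $f$ be a finite force satisfying (F), and put $h=-f'$. A \emph{half-line state with force $f$} consists of random points $y_1<y_2<\cdots\to\infty$ and random real functions $u_n$ on $(-\infty,y_{n+1})$, $n\ge1$, with two properties. First,
\begin{equation}
u_n(t)=u_{n+1}(t)+f(y_{n+1}-t),\qquad u_n'(t)=\sum_{j>n}h(y_j-t)<\infty. \label{state}
\end{equation}
Second, let $\mathcal F_n$ be generated by $(y_j)_{j>n}$ and $(u_m)_{m\ge n}$. Given $\mathcal F_n$, the first $n$ points have the law $\nu_n[U_n]$ for the force $f$, where $U_n'=u_n$ and $U_n=+\infty$ on $[y_{n+1},\infty)$. The second identity in (\ref{state}) says that the trap and the distant bulk leave no curvature behind. The following two statements are proved in Secs.~I and II of the Supplementary material.

\medskip\noindent{\bf Proposition 1.} {\it Assume {\rm (F)} and {\rm (T)}. Suppose that in edge units $f_N\to f$ pointwise on $(0,\infty)$, where $f$ is finite, $C^1$, and $f(\infty)=0$. Then every subsequence has a further subsequence along which $(y_j)_{j\ge1}$ converges in law to the points of a half-line state with force $f$. Moreover $\inf_{\mathbb R}v''\to0$.}

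\medskip\noindent{\bf Proposition 2.} {\it Consider a half-line state with force $\beta/r$. Put $\gamma_j=(3\pi j/2)^{2/3}$ if $\beta>0$, and $\gamma_j=\log j$ if $\beta=0$. There are random numbers $\xi$ and $\ell>0$ such that, almost surely,
\begin{equation}
y_j-\xi-\ell\,\gamma_j\to0\qquad(j\to\infty). \label{rigid}
\end{equation}
If $\beta=0$ then $u_n\equiv-1/\ell$. If $\beta>0$ then, with the principal square root,}
\begin{equation}
u_n(t)=\beta\lim_{\eta\to\infty}\Big[\sum_{j>n}\Big(\frac1{y_j-t}-\frac1{y_j-\ii\eta}\Big)-\ell^{-3/2}\sqrt{-\ii\eta}\,\Big]. \label{field}
\end{equation}

\medskip
{\it The criterion is sufficient.} Assume (\ref{crit}) and consider a limit given by Proposition 1. We first show that $\xi$ and $\ell$ are not random. Let $\phi$ be a continuous function of $y_1,\dots,y_k$ with values in $[0,1]$, and let $\psi$ be bounded, continuous and non-decreasing. From (\ref{remove}) we get, in the limit,
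\[
\langle\phi\,\psi(y_{j+k})\rangle\ge\langle\phi\rangle\langle\psi(y_j)\rangle .
\]
Replace $\psi(t)$ by $\psi(t/\gamma_j)$ and let $j\to\infty$. By (\ref{rigid}), $\langle\phi\,\psi(\ell)\rangle\ge\langle\phi\rangle\langle\psi(\ell)\rangle$. The same holds for $1-\phi$, so there is equality. Hence $\ell$ is independent of $(y_1,\dots,y_k)$ for every $k$. Being a function of the whole sequence, it is constant. Next replace $\psi(t)$ by $\psi(t-\ell\gamma_j)$. Since $\gamma_{j+k}-\gamma_j\to0$, the same argument shows that $\xi$ is constant.

The points $(y_j-\xi)/\ell$ therefore form a half-line state with force $\beta/r$ and parameters $(\xi,\ell)=(0,1)$. We claim that the points of such a state have a unique law. As in \cite{BEY}, we compare the laws obtained by freezing the interior. Take two independent such states $y$ and $\tilde y$, and let $\ep_n=\sup_{j>n}|y_j-\tilde y_j|$, which tends to $0$ almost surely. For $t<\tilde y_{n+1}-\ep_n$,
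\[
\tilde u_n(t+\ep_n)-u_n(t)=\beta\sum_{j>n}\Big(\frac1{\tilde y_j-\ep_n-t}-\frac1{y_j-t}\Big)\ge0 .
\]
The identity is trivial for $\beta=0$. For $\beta>0$ it follows from (\ref{field}), because $\sum_j(1+y_j^2)^{-1}<\infty$ implies $\sum_j[(\tilde y_j-\ii\eta)^{-1}-(y_j-\ii\eta)^{-1}]\to0$. We also have $\tilde y_{n+1}-\ep_n\le y_{n+1}$. By (M), given $\mathcal F_n$ and $\tilde{\mathcal F}_n$, the vector $(y_i)_{i\le n}$ dominates $(\tilde y_i-\ep_n)_{i\le n}$. Letting $n\to\infty$ shows that $(y_i)_{i\le k}$ dominates $(\tilde y_i)_{i\le k}$ for every $k$. By symmetry the laws coincide.

By (L) the conditions $\langle y_1\rangle=0$ and $\langle y_2\rangle=1$ pass to the limit, and they fix $\xi$ and $\ell$. So all gases obeying (F), (T) and (\ref{crit}) converge to one sequence $y^\beta$. For $\beta>0$ the harmonic log-gas is such a gas, and \cite{RRV} together with (L) gives
\[
y_j^\beta=\frac{\langle\cA_1\rangle-\cA_j}{\langle\cA_1-\cA_2\rangle}.
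\]
The same formula holds for $\beta=0$, because the Poisson process of intensity $\ee^tdt$ is a half-line state with parameters $(0,1)$. This proves (\ref{limit}).

\medskip
{\it The criterion is necessary.} The force between $y_1$ and $y_2$ can be read off from the joint density of the first $m$ charges. The other charges mediate an additional interaction, but a variance inequality bounds its relative size by $O(1/m)$, uniformly in $N$. The proof is in Sec.~III of the Supplementary material.

\medskip
{\it Size of the last gap.} We now prove the Corollary, in the original units. By (L) the event $x_1-x_2\ge a_N$ has probability at least $1/\ee$. On this event, move $x_1$ and $x_2$ towards each other by $a_N/4$ each. The potential of the trap and of the other charges has curvature at least $\omega_N$, so its contribution drops by at least $\omega_Na_N^2/8$. The mutual energy of the pair grows by at most $(a_N/2)f(a_N/2)$. By (S),
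\begin{equation}
\omega_Na_N^2\le8+4a_Nf(a_N/2). \label{upper}
\end{equation}
In cases (a) and (b) the right side is at most $C(1+a_N)$, and (\ref{crit}) holds as soon as $a_N\to0$.

In case (a), (\ref{upper}) shows that $a_N$ is bounded. Suppose that $a_N\to a>0$ along a subsequence. The force in edge units then tends to $af(ar)$, which vanishes at infinity, while $v''\ge\omega_Na_N^2$ stays away from zero. This contradicts Proposition 1. Hence $a_N\to0$.

In case (b), (\ref{upper}) gives $a_N\to0$ when $\omega_N\to\infty$. For the converse, return to the proof of (\ref{remove}) with $k=1$. The two frozen charges push in opposite directions, each with a force at least $f(\infty)$. Translating one of the two systems by $\delta$ changes the force of the trap by at most $K\omega_N\delta$. So (M) still applies after an outward translation of the first system by $\delta=2f(\infty)/(K\omega_N)$, and we obtain
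\[
a_N\ge\frac{2f(\infty)}{K\omega_N}.
\]
If $\omega_N$ is bounded along a subsequence, then $a_Nf(a_Nr)\ge a_Nf(\infty)$ is bounded below there by a positive constant independent of $r$. Thus (\ref{crit}) fails.

In case (c), put $W=\sum_iV_N'(x_i)$. Integration by parts along a global translation gives $\langle(x_1-m_N)W\rangle=1$ and $\langle W^2\rangle=\langle\sum_iV_N''(x_i)\rangle\le KN\omega_N$. Hence $\Var\,x_1\ge1/(KN\omega_N)$. On the other hand $\Var\,x_1\le Ca_N^2$, by (\ref{lif}) and (L). So $a_N\to\infty$, and (\ref{crit}) holds.

\medskip
{\it Conclusion.} For forces and traps satisfying (F) and (T), the Airy$_\beta$ edge occurs exactly when the repulsion is logarithmic, with strength $\beta$, on the scale of the last gap. The 1dOCP of \cite{DKMSS} lies outside this class because its force is constant on that scale. Its long range is no obstacle, as part (b) shows. Several questions remain. We have not computed the asymptotics of $m_N$ and $a_N$, nor a rate of convergence. Our converse uses the joint law of the last charges, and we do not know whether a TW limit for $x_{\max}$ alone implies (\ref{crit}). It would also be interesting to treat soft cores, for which convexity fails.

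\newpage
\begin{center}\Large{\textbf{Supplementary material}}\end{center}

This part contains the proofs of Propositions 1 and 2 and of the necessity of (\ref{crit}). We work in edge units throughout.

\section*{I. Convergence to a half-line state}

Under the assumptions of Proposition 1 we have $d_N\to0$. By convexity, $f_N\to f$ and $h_N\to h$ locally uniformly on $(0,\infty)$.

\medskip
{\it Gaps.} The gap $r_1$ is log-concave with mean $1$. By (L) its limit points have mean $1$ and no atom at $0$. So $r_1$ is tight in $(0,\infty)$. We show the same for each $r_n$ with $n\ge2$.

Fix $R>0$ and an integer $M$, and choose $\Delta$ such that $n^2MRf(\Delta)<1$. On the event
\[
\mathcal E=\{r_1\le R,\ r_n\ge\Delta+nMR\},
\]
move $y_2,\dots,y_n$ by $+t$ and $y_{n+1}$ by $-(n-1)t$, where $0\le t\le MR$. By convexity of $U_{n+1}$, the sum $\sum_{i\le n+1}U_{n+1}(y_i)$ does not increase. Among the first $n+1$ charges, only the distances to $y_{n+1}$ decrease. Each decreases by at most $nt$ and stays at least $\Delta$. For large $N$ the energy therefore grows by at most $1$. The images of $\mathcal E$ for $t=R,2R,\dots,MR$ are disjoint, since $r_1\in(t,t+R]$ on them. Hence $\Prob(\mathcal E)\le\ee/M$, and $r_n$ is bounded in probability.

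Now fix $\delta>0$ and $M$, and choose $\ep>0$ with $nM\ep\le\delta$ and $n^2M\ep f(\delta)<1$. On the event $\{r_1\ge2\delta,\ r_n\le\ep\}$, move $y_1$ by $(n-1)t$ and $y_2,\dots,y_n$ by $-t$, for $t=\ep,2\ep,\dots,M\ep$. The sum $\sum_{i\le n}U_n(y_i)$ does not increase, and the energy again grows by at most $1$. The images are disjoint, since $r_n\in(t,t+\ep]$ on them. So this event has probability at most $\ee/M$ for large $N$.

All gaps are thus tight in $(0,\infty)$. By (\ref{lif}), all positions are tight.

\medskip
{\it Fields.} We have $u_n'(t)=v''(t)+\sum_{j>n}h_N(y_j-t)$. By (T) and the monotonicity of $h_N$, for every $R$ and all large $N$,
\begin{equation}
0\le u_n'(t)\le K\,u_n'(t')\qquad\text{for }-R\le t\le t'\le R,\quad t'<y_{n+1}-d_N. \label{almost}
\end{equation}
Let $m=n+2$, and work on the event that $r_1,\dots,r_{m-1}\ge3\delta$, which has probability close to $1$ for small $\delta$. Moving $y_m$ by $-\delta$ lowers the energy by at least $\delta\,u_m(y_m-\delta)-m\delta f_N(\delta)$. Moving $y_1$ by $+\delta$ lowers it by at least $-\delta\,u_m(y_1+\delta)-m\delta f_N(\delta)$. By (S) and the monotonicity of $u_m$, the supremum of $|u_m|$ on $[y_1+\delta,y_m-\delta]$ is bounded in probability. By the mean value theorem, so is $u_m'$ at some point of $[y_{n+1},y_{n+1}+\delta]$. Then (\ref{almost}) bounds $u_m'$, and hence $u_m$, on $[-R,y_{n+1}]$. Since
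\[
u_n(t)=u_m(t)+f_N(y_{n+1}-t)+f_N(y_{n+2}-t),
\]
the functions $r\mapsto u_n\big(y_{n+1}-\max(r,2d_N)\big)$ are tight for locally uniform convergence on $(0,\infty)$.

\medskip
{\it The limit.} By a diagonal extraction and the Skorokhod representation, we may assume that all $y_j$ and all $u_n$ converge almost surely. The limit points are distinct. The limit fields are non-decreasing and satisfy the first identity in (\ref{state}). By (\ref{almost}), their mean slope on $[t_1,t_2]$ is at most $K$ times their mean slope on $[t_2,t_3]$, for all $t_1<t_2<t_3<y_{n+1}$.

The conditional laws also pass to the limit. Put $\zeta=(y_{n+1}-y_i)_{i\le n}$, which lies in the open chamber $\zeta_1>\cdots>\zeta_n>0$. Let $\rho$ be the weight of $\nu_n[U_n]$ in these variables, normalised to $1$ at a fixed point of the chamber. It converges locally uniformly. For continuous $\phi,\psi\ge0$ with compact support in the chamber, we have at finite $N$
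\[
\Big\langle G\ \frac{\phi(\zeta)\int\psi\rho-\psi(\zeta)\int\phi\rho}{1+\int(\phi+\psi)\rho}\Big\rangle=0,
\]
for every bounded continuous function $G$ of finitely many generators of $\mathcal F_n$. This identity survives in the limit. It says that the conditional law of $\zeta$ given $\mathcal F_n$ is proportional to $\rho$.

It remains to prove that $y_\infty:=\lim_jy_j$ is infinite, and the second identity in (\ref{state}). For $t<t'<y_\infty$, the increments $u_m(t')-u_m(t)\ge0$ decrease with $m$. Their limits are the increments of a non-decreasing function $w$ on $(-\infty,y_\infty)$. For $t<t'<y_{n+1}$,
\begin{equation}
u_n(t')-u_n(t)=w(t')-w(t)+\sum_{j>n}\big[f(y_j-t')-f(y_j-t)\big]. \label{split}
\end{equation}
The last sum is at least $(t'-t)\sum_{j>n}h(y_j-t)$, so the series in (\ref{state}) converges. The function $w$ is what is left of the field of the trap and of the bulk, and we must show that it is constant. This also gives $\inf v''\to0$, since a bound $v''\ge\kappa>0$ along a subsequence would force all slopes of $w$ to be at least $\kappa$. The comparison of slopes is inherited by $w$. Therefore, if $w$ is not constant, there are random $t_0$ and $\kappa>0$ with
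\begin{equation}
w(t)-w(t_0)\ge\kappa\,(t-t_0)\qquad\text{for }t_0\le t<y_\infty . \label{kappa}
\end{equation}

\medskip
{\it No residual curvature when $f\equiv0$.} All $u_n$ are restrictions of one function $U'$, equal to $w$ up to a constant. Given $\mathcal F_n$, the first $n$ points are the order statistics of independent variables with density proportional to $\ee^{-U}$ on $(-\infty,y_{n+1})$. Put $I(t)=\int_{-\infty}^t\ee^{-U}$. Then $I(y_1)/I(y_{n+1})$ is distributed as the minimum of $n$ uniform variables, so $I(y_\infty)=\infty$ almost surely. A convex function is bounded below on bounded intervals, hence $y_\infty=\infty$. Now (\ref{kappa}) would give $I(\infty)<\infty$. So $w$ is constant.

\medskip
{\it No residual curvature when $f\not\equiv0$.} Here $h>0$ near the origin, so the convergence of $\sum_jh(y_j-t)$ for $t$ close to $y_\infty$ forces $y_\infty=\infty$. Apply (S) to $\nu_n[U_n]$ and the translation of the first $n$ points by $-1$. By convexity and the Borel-Cantelli lemma, almost surely
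\begin{equation}
\sum_{i\le n}u_n(y_i-1)\le n\qquad\text{for all large }n. \label{balance}
\end{equation}
Fix a realisation on which both (\ref{kappa}) and (\ref{balance}) hold. The constants below depend on it. Put $b=y_1-1$ and $z_j=y_j-b\ge1$, so that $\sum_jh(z_j)<\infty$. We have $u_n(b)=u_1(b)-\sum_{j=2}^nf(z_j)$. By (\ref{split}) and (\ref{kappa}), $u_n(y_i-1)\ge u_n(b)+\kappa z_i-C$. So (\ref{balance}) gives
\[
\frac\kappa n\sum_{i\le n}z_i\le C+\sum_{j\le n}f(z_j).
\]
Using this with $2n$ in place of $n$, and the monotonicity of $z_j$ and $f$, we get
\[
z_n\le C_1\Big(1+\sum_{j\le n}f(z_j)\Big).
\]
Choose $m$ with $C_1\sum_{j>m}h(z_j)\le1/2$. For $m<j\le n$, convexity gives $f(z_j)\le f(z_n)+h(z_j)z_n$. Hence $z_n\le C_2(1+nf(z_n))$. As $z_n\to\infty$, it follows that $z_n\le C_3\,nf(z_n)$ for large $n$. In particular $f(z_n)>0$. By convexity again,
\[
n\,h(z_n)\ \ge\ n\,\frac{f(z_n)-f(z_{2n})}{z_{2n}}\ \ge\ \frac1{2C_3}\Big(\frac{f(z_n)}{f(z_{2n})}-1\Big)\ \ge\ \frac1{2C_3}\log\frac{f(z_n)}{f(z_{2n})}.
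\]
The sequence $h(z_n)$ is non-increasing and summable, so the left side is summable along $n=2^k$. Therefore $f(z_{2^k})$ does not tend to $0$. This contradicts $f(\infty)=0$. So $w$ is almost surely constant, and Proposition 1 is proved.

\section*{II. Positions far from the edge}

We prove Proposition 2, starting with $\beta=0$. By (\ref{state}) all $u_n$ are equal to one constant. It is negative because $\nu_n[U_n]$ is normalisable, and we call it $-1/\ell$. Given $\mathcal F_n$, the variables $(y_{n+1}-y_i)/\ell$, $i\le n$, are the order statistics of $n$ independent standard exponentials. Hence the variables $jr_j/\ell$ are independent standard exponentials. The series $\sum_j(r_j/\ell-1/j)$ converges almost surely, which gives (\ref{rigid}).

Let now $\beta>0$. We use a change of variables as in \cite{Joh}, and deduce a local law from an approximate quadratic equation as in \cite{BMP,BH}. The description of an edge configuration by a Nevanlinna function is that of \cite{HZ,BH}; for Gibbs equations in the bulk see \cite{DLR}. In our situation the right side of the quadratic equation is not given and has to be found.

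By (\ref{state}) we have $\sum_j(1+y_j^2)^{-1}<\infty$. The function $s(t)=u_n(t)/\beta+\sum_{j\le n}(y_j-t)^{-1}$ does not depend on $n$. It extends to a meromorphic function, real on the real axis, with
\[
s(z)-s(z')=\sum_j\Big(\frac1{y_j-z}-\frac1{y_j-z'}\Big).
\]
Writing $\eta=|\im z|$, we have
\begin{equation}
|s'(z)|\le\sum_j|y_j-z|^{-2}=\frac{\im s(z)}{\im z}\le\frac{|s(z)|}\eta . \label{ward}
\end{equation}
Let $\sigma_i=\lim_{z\to y_i}[s(z)-(y_i-z)^{-1}]$. Below, $C$ denotes deterministic constants. The letter $X$ denotes non-negative random variables with $\Prob(X>u)\le C\ee^{-u/C}$, uniformly in all parameters.

\medskip
{\it Change of variables.} Let $\phi$ be a $C^1$ function that vanishes on some half-line $[R',\infty)$. Put $\phi_{ij}=(\phi(y_j)-\phi(y_i))/(y_j-y_i)$ and
\[
L(\phi)=\sum_i\big[\phi'(y_i)-\beta\sigma_i\phi(y_i)\big],\qquad D(\phi)=\sum_i|\phi'(y_i)|^2+\beta\sum_{i<j}|\phi_{ij}|^2 .
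\]
Suppose first that $\phi$ is real and $|\phi'|\le1/2$. On the event $y_{n+1}>R'$, the map $t\mapsto t+\phi(t)$ is an increasing diffeomorphism of $(-\infty,y_{n+1})$. Apply it to the first $n$ points, and use $U_n''(t)=\beta\sum_{j>n}(y_j-t)^{-2}$. This gives $\langle\ee^J|\mathcal F_n\rangle=1$, where
\[
J=L(\phi)+\sum_i\big[\log(1+\phi'(y_i))-\phi'(y_i)\big]+\beta\sum_{i<j}\big[\log(1+\phi_{ij})-\phi_{ij}\big]\ \ge\ L(\phi)-D(\phi).
\]
Letting $n\to\infty$ yields $\langle\ee^{L(\phi)-D(\phi)}\rangle\le1$. For complex $\phi$, we apply this to $\pm\tau\,\re\phi$ and $\pm\tau\,\im\phi$. For every deterministic $\tau>0$ with $\tau\|\phi'\|_\infty\le1/2$, we obtain
\begin{equation}
|L(\phi)|\le\tau D(\phi)+X/\tau . \label{transport}
\end{equation}

Fix a smooth $\chi$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For non-real $z$ with $|z|\le R$, put $\phi_{z,R}(t)=\chi(t/R)/(t-z)$. Then
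\begin{equation}
|\phi_{z,R}(t)-\phi_{z,R}(t')|\le\frac{C\,|t-t'|}{|t-z|\,|t'-z|}. \label{quot}
\end{equation}
Indeed, for $t<t'$ it suffices to check that $|\chi(t/R)-\chi(t'/R)|\le C|t-t'|/|t-z|$. The left side vanishes unless $t<3R$ and $t'>2R$. In that case either $|t-z|\le4R$, or $t<-3R$ and $|t-t'|\ge|t-z|$.

By (\ref{quot}) and (\ref{ward}), $\|\phi_{z,R}'\|_\infty\le C/\eta^2$ and $D(\phi_{z,R})\le C|s(z)|^2/\eta^2$. We take $\tau=\theta\eta^2$ in (\ref{transport}). There is a constant $\theta_0>0$ such that, for $0<\theta\le\theta_0$,
\begin{equation}
|L(\phi_{z,R})|+|s'(z)|\le C\theta\,|s(z)|^2+\frac X{\theta\eta^2}. \label{noise}
\end{equation}

\medskip
{\it The quadratic equation.} Define
\[
Q_R(z)=s(z)^2-\Big(1-\frac2\beta\Big)s'(z)+\frac2\beta L(\phi_{z,R}).
\]
Near a point $y_i<2R$ put $\ep=y_i-z$. The singular parts of $s^2$, $s'$ and $L(\phi_{z,R})$ are $\ep^{-2}+2\sigma_i/\ep$, $\ \ep^{-2}$ and $-\ep^{-2}-\beta\sigma_i/\ep$. They cancel in $Q_R$. So $Q_R$ is holomorphic in $|z|<2R$ and real on the real axis.

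For fixed non-real $z$, $Q_R(z)$ converges in probability as $R\to\infty$. To see this, let $\psi=\phi_{z,R}-\phi_{z,R'}$ with $R,R'\to\infty$. Then $\|\psi'\|_\infty\to0$, and $D(\psi)\to0$ almost surely by (\ref{quot}) and dominated convergence. So (\ref{transport}), with $\tau$ arbitrarily large, shows that $L(\psi)\to0$ in probability.

We show that the limit is affine. For $|z|=R\ge1$ and real $t$ we have $|t-z|\ge\eta(|t|+R)/(2R)$. Hence, uniformly on this circle,
\[
\eta\,|s(z)-s(\ii)|\le4R^2\sum_j\frac1{(|y_j|+R)\,|y_j-\ii|}=o(R^2)\qquad\text{almost surely}.
\]
On the same circle $|1-z^2/R^2|=2\eta/R$. By (\ref{noise}) with $\theta=\theta_0$,
\[
\big|(1-z^2/R^2)^2\,Q_R(z)\big|\le CR^{-2}\big(\eta^2|s(z)|^2+X\big).
\]
The average of the right side over the circle is $o(R^2)$ in probability. By Cauchy's formula, $\sup_{|z|\le R/2}|Q_R|=o(R^2)$ and then $\sup_{|z|\le R/4}|Q_R''|\to0$, both in probability. The limit of $Q_R(z)$ is therefore $Az+B$, with real random $A$ and $B$. Passing to the limit in (\ref{noise}), we find for every non-real $z$ and every $0<\theta\le\theta_0$
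\begin{equation}
|s(z)^2-Az-B|\le C\theta\,|s(z)|^2+\frac{X_{z,\theta}}{\theta\eta^2}. \label{quad}
\end{equation}
We take $X_{z,\theta}$ to be the smallest non-negative number for which this holds, so that it is continuous in $z$ and $\theta$.

\medskip
{\it The sign of $A$.} Let $z=\ii\eta$ with $\eta\to\infty$. There are infinitely many points, so
\begin{equation}
\eta\,\im s(\ii\eta)=\sum_j\frac{\eta^2}{y_j^2+\eta^2}\to\infty . \label{infinite}
\end{equation}
Since $\theta$ can be taken arbitrarily small, (\ref{quad}) gives $(\ii A\eta+B)/s(\ii\eta)^2\to1$ in probability. In particular $(A,B)\ne(0,0)$.

On the event $\sum_j(1+|y_j|)^{-1}<\infty$, the function $s(\ii\eta)$ has a finite real limit $c$. There $A=0$ and $B=c^2\ne0$. Then (\ref{quad}) with $\theta=1/\eta$ shows that $\eta\,\im s^2=2\eta\,\re s\ \im s$ is bounded in probability. This contradicts (\ref{infinite}), so the event has probability zero. By monotone convergence,
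\[
\re s(\ii\eta)=\re s(\ii)+\sum_j\Big(\frac{y_j}{y_j^2+\eta^2}-\frac{y_j}{y_j^2+1}\Big)\to-\infty .
\]
So $|s(\ii\eta)|\to\infty$, and $\im s(\ii\eta)^2<0$ for large $\eta$. Hence $A<0$ almost surely. We define $\xi$ and $\ell>0$ by $Az+B=\ell^{-3}(\xi-z)$, and put
\[
s_*(z)=-\ell^{-3/2}\sqrt{\xi-z}.
\]

\medskip
{\it Counting the charges.} Let $\re z\ge0$ and $\im z=\eta>0$. Choose $\theta=1/(\eta|z|^{1/2})$, and suppose that $\theta\le\theta_1$, where $\theta_1\le\theta_0$ is a constant with $C\theta_1\le1/2$ in (\ref{quad}). Write $X_z=X_{z,\theta}$, and let $C_*$ denote finite random constants that do not depend on $z$ or $t$. The right side of (\ref{quad}) is now $\theta\,(C|s|^2+X_z|z|)$. For $|z|\ge C_*$ this gives first $|s|^2\le C_*(1+X_z)|z|$, and then $|s^2-s_*^2|\le C_*(1+X_z)\theta|z|$. For such $z$ we also have $|s+s_*|\ge\im s_*\ge|s_*|/2$. Therefore
\begin{equation}
|s(z)-s_*(z)|\le\frac{C_*(1+X_z)}\eta . \label{local}
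\end{equation}
By the Borel-Cantelli lemma, $s(\ii\eta)-s_*(\ii\eta)\to0$ almost surely along integer $\eta$. The same holds along all $\eta$, since $s'(\ii\eta)$ and $s_*'(\ii\eta)$ tend to $0$. As $\sqrt{\xi-\ii\eta}-\sqrt{-\ii\eta}\to0$, this proves (\ref{field}).

Let $\mathcal N(t)$ be the number of points below $t$. In the upper half-plane, $s$ has a primitive $S$ with $\im S(t+\ii0)=\pi\mathcal N(t)$ whenever $t$ is not one of the points. Likewise $s_*$ has a primitive $S_*$ with $\im S_*(t+\ii0)=\frac23((t-\xi)/\ell)^{3/2}$ for $t>\xi$. We use Pleijel's bound \cite{Pleijel}
\begin{equation}
|\im S(t+\ii\eta)-\pi\mathcal N(t)|\le C\eta\,|s(t+\ii\eta)|. \label{pleijel}
\end{equation}
To check it, write the difference as $\int_0^\eta\re s(t+\ii\eta')\,d\eta'$ and subtract $\eta\,\re s(t+\ii\eta)$. With $q_j=\eta/(y_j-t)$, what remains is $\sum_j[\arctan q_j-q_j/(1+q_j^2)]$. Its absolute value is at most $C\sum_jq_j^2/(1+q_j^2)=C\eta\,\im s(t+\ii\eta)$.

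Let $\Gamma_t$ be the path that starts at a fixed distant point of the diagonal $\re z=\im z$, follows the diagonal to $t+\ii t$, and then descends to $z_t=t+\ii t^{-1/4}$. For large $t$ we have $\theta\le\theta_1$ on $\Gamma_t$. We integrate (\ref{local}) along $\Gamma_t$, the part with $|z|\le C_*$ contributing a random constant, and apply (\ref{pleijel}) at $z_t$. This gives
\[
\Big|\mathcal N(t)-\frac2{3\pi}\Big(\frac{t-\xi}\ell\Big)^{3/2}\Big|\le C_*\big(t^{1/4}+Y_t\big),\qquad Y_t=X_{z_t}+\int_{\Gamma_t}(1+X_z)\frac{|dz|}\eta .
\]
By Minkowski's inequality, $\langle Y_t^{12}\rangle\le C(\log t)^{12}$. By the Borel-Cantelli lemma, $Y_t\le t^{1/4}$ for all large $t$ of the form $\sqrt k$ with $k$ an integer. Almost surely none of these values is one of the points. Since $\mathcal N$ is monotone, the error is $O(t^{1/4})$ for all large $t$. Inverting, we find $y_j=\xi+\ell\gamma_j+O(j^{-1/6})$. Proposition 2 is proved.

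\section*{III. Recovering the force from the edge}

Assume (F) and (T), and suppose that the edge is of class $\beta$. By (L) the means converge, so $(y_j)$ converges in law to $y^\beta$. We have seen that $y^\beta$ is a half-line state with force $\beta/r$ and constant $\ell$. By Proposition 2, its field $u_n$ is a function of $(y_j)_{j>n}$.

Let $\ee^{-\Psi_m^N}$ be the density of $(y_1,\dots,y_m)$, and let $\ee^{-\Psi_m}$ be that of the limit. The conditional laws $\nu_n[U_n]$, with $n$ large, show that the limit has a density and that its support is the whole chamber $y_1\le\cdots\le y_m$. By (L), $\Psi_m^N\to\Psi_m$ locally uniformly in the open chamber. In particular $d_N\to0$.

\medskip
{\it Two inequalities at finite $N$.} Let $m\ge4$ and $i,k\le3$. A subscript $m$ denotes conditioning on $y_1,\dots,y_m$. Differentiation under the integral gives
\[
\partial_i\Psi_m^N=\langle\partial_iH\rangle_m,\qquad\partial_i\partial_k\Psi_m^N=\langle\partial_i\partial_kH\rangle_m-\mathrm{Cov}_m(\partial_iH,\partial_kH).
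\]
There are no boundary terms, because the domain of integration depends only on $y_m$. The function $\partial_iH$ depends on the remaining charges through the bounded sum $\sum_{j>m}f_N(y_j-y_i)$.

The Brascamp-Lieb inequality \cite{BL} states that $\Var\,F\le\langle\nabla F\cdot(\mathrm{Hess}\,W)^{-1}\nabla F\rangle$ for a probability density $\ee^{-W}$ on a convex set with $\mathrm{Hess}\,W>0$. The Hessian of $H$ in the variables $(y_j)_{j>m}$ dominates the diagonal matrix with entries
\[
\sum_{l\le m}h_N(y_j-y_l)\ \ge\ (m-2)\,h_N(y_j-y_i).
\]
We add $\ep\sum_{j>m}y_j^2$ to $H$, apply the inequality, and let $\ep\to0$. The result is
\[
\Var_m(\partial_iH)\le\frac1{m-2}\Big\langle\sum_{j>m}h_N(y_j-y_i)\Big\rangle_m\le\frac{\langle\partial_i^2H\rangle_m}{m-2}.
\]
Consequently $\Var_m(\partial_iH)\le\partial_i^2\Psi_m^N/(m-3)$ and $\langle\partial_i^2H\rangle_m\le2\,\partial_i^2\Psi_m^N$. Since $\partial_1\partial_2H=-h_N(r_1)$, we obtain
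\begin{equation}
\big|\partial_1\partial_2\Psi_m^N+h_N(r_1)\big|\le\frac{(\partial_1^2+\partial_2^2)\Psi_m^N}{m-3}. \label{C1}
\end{equation}
Next, $(\partial_2-\partial_1)H=-2f_N(r_1)+u_2(y_2)-u_2(y_1)$. On a bounded set and for large $N$, (T) and the monotonicity of $h_N$ give $0\le u_2'(t)\le K\partial_3^2H$ for $t\in[y_1,y_2]$. Hence
\begin{equation}
\big|(\partial_2-\partial_1)\Psi_m^N+2f_N(r_1)\big|\le2K\,r_1\,\partial_3^2\Psi_m^N . \label{C2}
\end{equation}

\medskip
{\it Passing to the limit.} By martingale convergence, for almost every realisation $y^*$ of $y^\beta$, the conditional law of the first three points given $y_4^*,\dots,y_m^*$ converges weakly to $\nu_3[U_3]$ as $m\to\infty$. Fix such a realisation. By (L), up to additive constants,
\[
\Psi_m(y_1,y_2,y_3,y_4^*,\dots,y_m^*)\ \longrightarrow\ \Psi_*=\sum_{i\le3}U_3(y_i)-\beta\sum_{i<j\le3}\log(y_j-y_i),
\]
locally uniformly in $\Omega=\{y_1<y_2<y_3<y_4^*\}$.

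Set $y_j=y_j^*$ for $4\le j\le m$, and integrate (\ref{C1}) against a smooth $\phi\ge0$ with compact support in $\Omega$. Move the derivatives onto $\phi$, let $N\to\infty$, and then let $m\to\infty$. The right side tends to $0$, and we find
\[
\int\phi\,h_N(r_1)\ \longrightarrow\ -\int\phi\,\partial_1\partial_2\Psi_*=\int\phi\,\frac\beta{r_1^2}.
\]
So the positive measures $h_N(r)\,dr$ converge vaguely to $\beta r^{-2}dr$ on $(0,\infty)$. This means that
\[
f_N(r)=\frac\beta r+\lambda_N+o(1)
\]
locally uniformly, for some constants $\lambda_N$. A non-zero $\lambda_N$ would be a $1d$ Coulomb component of the force.

To exclude it, we treat (\ref{C2}) in the same way, with $\int\phi=1$:
\[
2\limsup_{N\to\infty}|\lambda_N|\le\int\phi\,\Big|(\partial_2-\partial_1)\Psi_*+\frac{2\beta}{r_1}\Big|+2K\int\phi\,r_1\,\partial_3^2\Psi_* .
\]
Choose $\phi$ supported where $r_1\le\ep$ and where $(y_2,y_3)$ lies in a fixed compact subset of $\{y_2<y_3<y_4^*\}$. By the explicit form of $\Psi_*$, both integrals are $O(\ep)$. Hence $\lambda_N\to0$. This is (\ref{crit}), and the proof of the Theorem is complete.

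\end{document}
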